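\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}
\renewcommand{\P}{{\mathbb{P}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On sharp binomial bounds for sums of independent Rademacher random variables with bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a$ be a unit vector of any finite length, let $\epsilon$ be a vector of independent random signs, and let $S_n$ be a sum of $n$ such signs. Van Zuijlen determined the upper and lower envelopes of $\P\{|a\cdot\epsilon|\le1\}$ when all weights $a_i$ are equal. We drop the assumption of equal weights and prove that, for every integer $k\ge2$, the condition $\max|a_i|\le1/k$ implies
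$$\P\{|S_{k^2}|<k\}\le\P\{|a\cdot\epsilon|<1\}\le\P\{|a\cdot\epsilon|\le1\}\le\P\{|S_{k^2}|\le k\}.$$
Both outer bounds are attained, and the upper one is exactly van Zuijlen's upper envelope. His lower envelope also carries over, with its index shifted by three.

More generally, let $\max|a_i|\le n^{-1/2}$ and let $m\ge0$ be a possible value of $S_n$. Then $\sqrt n\,a\cdot\epsilon$ puts at most as much mass on $[-m,m]$ as $S_n$ does. If $m\le2$ or $3m^3\le n^2$, it puts at least as much mass on $(-m,m)$. The order $n^{2/3}$ of this range is best possible.
\end{abstract}

\section{Introduction and result}

Let $\epsilon_1,\epsilon_2,\dots$ be independent, each equal to $1$ or $-1$ with probability $1/2$. For a unit vector $a=(a_1,\dots,a_N)$, whose entries we may take to be positive, write $a\cdot\epsilon=\sum a_i\epsilon_i$. Tomaszewski's problem \cite{G,HK} asked whether $\P\{|a\cdot\epsilon|\le1\}\ge1/2$. Van Zuijlen \cite{Z} settled the case of equal weights in a stronger form. Put
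$$S_n=\epsilon_1+\dots+\epsilon_n,\qquad P_n=\P\{|S_n|\le\sqrt n\},\qquad Q_k^-=P_{(k+1)^2-2},\qquad Q_k^+=P_{k^2}.$$
His theorem states that
\begin{equation}\label{vz}
Q_k^-\le P_n\le Q_k^+\qquad\text{for } k^2-1\le n\le(k+1)^2-2,
\end{equation}
and that $Q_k^-$ increases and $Q_k^+$ decreases to $2\Phi(1)-1\approx0.68$, where $\Phi$ is the standard normal distribution function. Hendriks and van Zuijlen \cite{HZ} extended the lower bounds to $\xi\le1$ standard deviations, again for equal weights.

The present paper gives sharp bounds of the type (\ref{vz}) for unequal weights, with $(\max a_i)^{-2}$ in the role of $n$. The closest earlier results are the following.
\begin{itemize}
\item[i)] Keller and Klein \cite{KK} proved that $\P\{|a\cdot\epsilon|\le1\}\ge1/2$ for all $a$. For $N\ge2$, Holzman and Kleitman \cite{HK} proved $\P\{|a\cdot\epsilon|<1\}\ge3/8$, and Dvo\v r\'ak and Klein \cite{DK} proved $\P\{|a\cdot\epsilon|\le1\}\le7/8$. Hollom and Portier \cite{HP} proved $\P\{|a\cdot\epsilon|<1\}\le25/32$. These constants are sharp, but they do not improve when the weights are small.
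\item[ii)] Under a restriction $\max a_i\le h$, refined Berry--Esseen estimates are given in \cite{KK}. They yield, for example, $\P\{|a\cdot\epsilon|<1\}\ge1/2$ for $h=0.31$. The infimum $\widetilde G(h,\xi)$ of $\P\{a\cdot\epsilon>\xi\}$ under the same restriction is a main object of \cite{DK}, where it is bounded below by a computer-aided recursion.
\item[iii)] Exact comparisons of a weighted sum with $S_n$ are known when there are $n$ weights, all at least $1$ (Erd\H os \cite{E}) or all at most $1$ (Dzindzalieta, Ju\v skevi\v cius and \v Sileikis \cite{DJS}). There the two sums have the same number of terms. Here they have the same variance, and the number of terms is arbitrary.
\end{itemize}

Let $R_k=\P\{|S_{k^2}|<k\}$. For $t>0$ and $|y|<t+1$ define
\begin{equation}\label{defB}
B(t,y)=\frac{\int_0^{1/2}q^{\alpha-1}(1-q)^{\beta-1}\,dq}{\int_0^1q^{\alpha-1}(1-q)^{\beta-1}\,dq},
\qquad \alpha=\frac{t+1+y}2,\quad\beta=\frac{t+1-y}2,
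\end{equation}
and put $B(t,y)=0$ for $y\ge t+1$. If $0\le m\le n$ and $n-m$ is even, the classical beta formula for binomial tails reads
\begin{equation}\label{beta}
\P\{S_n\ge m\}=B(n,m-1),\qquad \P\{S_n>m\}=B(n,m+1).
\end{equation}

\begin{thm}\label{main}
Let $a$ be a unit vector of any finite length with positive entries.
\begin{itemize}
\item[(a)] If $k\ge2$ is an integer and $\max a_i\le1/k$, then
\begin{equation}\label{a}
R_k\le\P\{|a\cdot\epsilon|<1\}\le\P\{|a\cdot\epsilon|\le1\}\le Q_k^+.
\end{equation}
Each of the two outer inequalities is an equality if and only if all $a_i$ equal $1/k$. Moreover, $R_k>Q^-_{k-3}$ for $k\ge4$.
\item[(b)] Let $n\ge1$ and $0\le m\le n$ be integers with $n-m$ even, and let $\max a_i\le n^{-1/2}$. Then
\begin{equation}\label{b1}
\P\{|a\cdot\epsilon|\le m/\sqrt n\}\le\P\{|S_n|\le m\}.
\end{equation}
If $m\le2$ or $3m^3\le n^2$, and so in particular if $m\le\sqrt n$, then also
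\begin{equation}\label{b2}
\P\{|a\cdot\epsilon|<m/\sqrt n\}\ge\P\{|S_n|<m\}.
\end{equation}
\item[(c)] Let $\max a_i\le h$. For every real $\xi\ge0$,
\begin{equation}\label{c1}
\P\{a\cdot\epsilon>\xi\}\ge B(h^{-2},\xi/h+1).
\end{equation}
If $h\le1/3$, $\xi>0$ and $3h\xi^3\le1$, then also
\begin{equation}\label{c2}
\P\{a\cdot\epsilon\ge\xi\}\le B(h^{-2},\xi/h-1).
\end{equation}
\end{itemize}
\end{thm}

The first values in (\ref{a}) are listed in Table \ref{tab}. The bounds for $k=2$ are those of \cite{HK} and \cite{DK}. Inequality (\ref{b1}) determines $\widetilde G(n^{-1/2},mn^{-1/2})=\P\{S_n>m\}$ for all $n$ and $m$ as in (b).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline $k$ & $R_k=\min\P\{|a\cdot\epsilon|<1\}$ & $Q_k^+=\max\P\{|a\cdot\epsilon|\le1\}$\\
\hline $2$ & $\frac38=0.375$ & $\frac78=0.875$\\
\hline $3$ & $\frac{63}{128}\approx0.492$ & $\frac{105}{128}\approx0.820$\\
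\hline $4$ & $\frac{17875}{32768}\approx0.546$ & $\frac{25883}{32768}\approx0.790$\\
\hline $5$ & $\frac{2414425}{4194304}\approx0.576$ & $\frac{3231615}{4194304}\approx0.770$\\
\hline
\end{tabular}
\caption{Extreme values over all unit vectors with $\max a_i\le1/k$}\label{tab}
\end{table}

\begin{rem}
The lower bound in (\ref{a}) is sharp for the open interval. For the closed interval and $k\ge4$, the theorem places the infimum over $\max a_i\le1/k$ in $[R_k,Q_k^-]\subset(Q^-_{k-3},Q_k^-]$, but does not give its exact value. It improves the bound $1/2$ of \cite{KK} when $\max a_i\le1/4$; it does not replace that bound for large weights.
\end{rem}

\begin{rem}\label{range}
A restriction on $m$ is needed in (\ref{b2}). If $n\to\infty$ and $m^3/n^2\to C\in(12,\infty)$, then for all large $n$ the inequality fails for some $a$. This is shown at the end of Section 2.
\end{rem}

\section{Proof of the Theorem}

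We rescale so that the weights are at most $1$. Given $h\ge\max a_i$, put
$$b_i=a_i/h\in(0,1],\quad t=\sum b_i^2=h^{-2},\quad x=\xi/h,\quad X=\sum b_i\epsilon_i,\quad X_i=X-b_i\epsilon_i.$$
The substitution $q=(1+\tanh v)/2$ in (\ref{defB}) gives
\begin{equation}\label{BI}
B(t,y)=\frac{I_-(y)}{I_-(y)+I_+(y)},\qquad I_\pm(y)=\int_0^\infty\frac{e^{\pm yv}}{\cosh^{t+1}v}\,dv.
\end{equation}
We shall write the tail of $X$ in a similar form.

Let $A$ be one of the events $\{X>x\}$ and $\{X\ge x\}$, and suppose that $0<\P(A)<1$. Let $A_i$ be the event that $i$ is pivotal: given the other signs, $A$ occurs for $\epsilon_i=1$ but not for $\epsilon_i=-1$. We often use the identity
\begin{equation}\label{parts}
\E[\epsilon_if(X)]=\tfrac12\E[f(X_i+b_i)-f(X_i-b_i)],
\end{equation}
familiar from Stein's method. It shows that
$$J:=\sum_i\frac{b_i}2\P(A_i)=\E[X;A].$$
Since $J>0$, we may define a random pair $(b,c)$, with expectation $\Eh$, by
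$$\Eh f(b,c)=\frac1J\sum_i\frac{b_i}2\E[f(b_i,X_i);A_i].$$
Thus $c-b$ and $c+b$ are the values of $X$ before and after a random change of sign that crosses the level $x$. Finally, put
$$r(v)=\frac{\cosh^tv}{\prod_i\cosh(b_iv)},\qquad \chi(v)=\frac{v^2}2-\log\cosh v,\qquad D=\sum_ib_i^2(1-b_i^2).$$
We have $\chi(0)=\chi'(0)=0$ and $\chi''=\tanh^2$, so $\chi$ is convex and $0\le\chi(v)\le v^4/12$.

The first lemma is the Margulis--Russo formula \cite{M,R}, integrated along the exponential tilts of $X$. (For another use of tilting for Rademacher tails, see \cite{P}.) All lemmas are proved in Section 3.

\begin{lem}\label{lem1}
We have $\P(A)=\int_{-\infty}^0g(v)\,dv$ and $1-\P(A)=\int_0^\infty g(v)\,dv$, where
$$g(v)=\frac{J\,r(v)}{\cosh^tv}\;\Eh\frac{e^{cv}}{\cosh(bv)}.$$
The function $r$ is even and satisfies $e^{-D\chi}\le r\le1$. Unless all $b_i$ equal $1$, in which case $r\equiv1$, it is strictly decreasing on $[0,\infty)$.
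\end{lem}

\noindent\textbf{The lower bound for the tail.} Let $A=\{X>x\}$ and $y=x+1$. For $x\ge t$, inequality (\ref{c1}) is trivial. So let $0\le x<t$. Then $0<\P(A)<1$, because $\sum b_i\ge t$. Since $c-b\le x$ and $b\le1$, for $v>0$ we have
$$\frac{e^{cv}}{\cosh(bv)}=e^{(c-b)v}(1+\tanh bv)\le e^{xv}(1+\tanh v)=\frac{e^{yv}}{\cosh v},$$
and for $v<0$ the inequality is reversed. Put $p=B(t,y)$ and $s(v)=(1-p)e^{-yv}-pe^{yv}$. By Lemma \ref{lem1},
$$\P(A)-p=(1-p)\P(A)-p(1-\P(A))\ge J\int_0^\infty\frac{s(v)\,r(v)}{\cosh^{t+1}v}\,dv.$$
By (\ref{BI}), this integral vanishes when $r$ is replaced by a constant. Hence the strictly decreasing function $s$ has a zero $v_0>0$, and we may replace $r(v)$ by $r(v)-r(v_0)$. The integrand is then nonnegative. This proves (\ref{c1}). For $0\le x<t$ the inequality is strict unless all $b_i$ equal $1$.

\medskip
\noindent\textbf{The upper bound for the tail.} Now let $A=\{X\ge x\}$ with $0<x\le t$, and put $y=x-1$. Since $c+b\ge x$, for $v<0$ we have
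$$\frac{e^{cv}}{\cosh(bv)}=e^{(c+b)v}(1-\tanh bv)\le e^{xv}(1-\tanh v)=\frac{e^{yv}}{\cosh v}.$$
Therefore
\begin{equation}\label{up}
\P(A)\le J\,I_-(y),
\end{equation}
with strict inequality unless all $b_i$ equal $1$. For $v>0$ the factor $r$ works against us. It will be compensated by
$$\ell:=c-y=U+(1-b),\qquad\text{where } U:=c+b-x\ge0$$
is the overshoot. The next lemma says that weights smaller than $1$ force the mean of $\ell$ to be positive, even if they are never pivotal themselves.

\begin{lem}\label{lem2}
For $A=\{X\ge x\}$ with $0<x\le t$, we have $D\le\frac{15}4\,t\;\Eh\ell$.
\end{lem}

\begin{lem}\label{lem3}
If $t\ge9$, $y\ge0$ and $3(y+1)^3\le t^2$, then
$$\int_0^\infty\Big(v-\frac{15}4t\chi(v)\Big)\frac{e^{yv}}{\cosh^{t+1}v}\,dv\ge0.$$
\end{lem}

The assumptions of (\ref{c2}) say that $t\ge9$, $x>0$ and $3x^3\le t^2$; in particular $x<t$. If $x\le1$, then $\P(A)\le1/2\le B(t,y)$ by symmetry. Let $x>1$. For $v>0$, Jensen's inequality and Lemmas \ref{lem1} and \ref{lem2} give
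$$g(v)\ge\frac{Je^{yv}}{\cosh^{t+1}v}\exp\big(v\,\Eh\ell-D\chi(v)\big)
\ge\frac{Je^{yv}}{\cosh^{t+1}v}\Big[1+\Big(v-\frac{15}4t\chi(v)\Big)\Eh\ell\Big].$$
By Lemma \ref{lem3} it follows that $1-\P(A)\ge J\,I_+(y)$. Together with (\ref{up}) and (\ref{BI}), this gives $\P(A)\le B(t,y)$, strictly unless all $b_i$ equal $1$. Part (c) is proved.

\medskip
\noindent\textbf{The level $x=2$.} Here the same conclusion holds for every $t\ge2$. Let $f(u)=\max(-2,\min(u,2))$. The difference $f(X_i+b_i)-f(X_i-b_i)$ is at most $2b_i$, and it vanishes unless one of the points $X_i\pm b_i$ lies in $(-2,2)$. By symmetry and (\ref{parts}),
$$4J\le\E[Xf(X)]\le\sum_ib_i^2\big(\P\{|X_i+b_i|<2\}+\P\{|X_i-b_i|<2\}\big)=2t\,\P\{|X|<2\}.$$
Also $I_+(1)-I_-(1)=2\int_0^\infty\sinh v\,\cosh^{-t-1}v\,dv=2/t$. Hence
$$1-2\P(A)\ge J\,(I_+(1)-I_-(1)).$$
With (\ref{up}) this yields $\P(A)\le B(t,1)$, strictly unless all $b_i$ equal $1$.

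\medskip
\noindent\textbf{Parts (b) and (a).} Take $t=n$ and $x=m$, and use (\ref{beta}) and symmetry. Then (\ref{c1}) becomes (\ref{b1}). For $m\le1$ the right side of (\ref{b2}) is zero, and the case $m=2$ has just been treated. For $m\ge3$, the condition $3m^3\le n^2$ implies $n\ge9$, so (\ref{c2}) applies. If $3\le m\le\sqrt n$, the condition holds because $3m^3\le m^4$. This proves (b).

The choice $n=k^2$, $m=k$ gives (\ref{a}), and the strict inequalities noted above give the cases of equality. The following lemma completes the proof of the theorem.

\begin{lem}\label{lem4}
For every integer $m\ge2$ we have $R_{m+2}>Q^-_{m-1}$.
\end{lem}

\noindent\textbf{Verification of Remark \ref{range}.} Let $t=n$ and $y=m-1$. Since $\cosh^{-n-1}v\le1-(n+1)v^2/2+O(n^2v^4)$ uniformly in $v$,
$$I_-(y)\le y^{-1}\big(1-(n+1)/y^2+O(n^{-2/3})\big).$$
Jensen's inequality for the normal law with mean $y/(n+1)$ and variance $1/(n+1)$ gives
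$$I_-(y)+I_+(y)\ge\sqrt{\frac{2\pi}{n+1}}\,\exp\Big(\frac{y^2}{2(n+1)}+(n+1)\chi\Big(\frac y{n+1}\Big)\Big).$$
Using $1-\Phi(u)=(u\sqrt{2\pi})^{-1}e^{-u^2/2}(1-u^{-2}+O(u^{-4}))$ and $\chi(v)=v^4/12+O(v^6)$, we obtain
$$\log\frac{1-\Phi(m/\sqrt n)}{\P\{S_n\ge m\}}\ge-\frac mn+\frac{m^4}{12n^3}+O(n^{-2/3})=\frac mn\Big(\frac C{12}-1+o(1)\Big).$$
This is positive for large $n$. For such $n$, the central limit theorem shows that (\ref{b2}) fails when $a$ consists of sufficiently many equal weights.

\section{Proof of the Lemmas}

\noindent\textbf{Proof of Lemma \ref{lem1}}:
Let $M(v)=\prod_i\cosh(b_iv)$, and let $\P_v$ have density $e^{vX}/M(v)$ with respect to $\P$. Under $\P_v$ the signs are independent, with $\P_v\{\epsilon_i=1\}=(1+\tanh b_iv)/2$. The probability of $A$ is affine in each of these parameters, with slope
$$\P_v(A_i)=\frac{\cosh(b_iv)}{M(v)}\E[e^{vX_i};A_i].$$
By the chain rule,
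$$\frac d{dv}\P_v(A)=\sum_i\frac{b_i}{2\cosh^2(b_iv)}\P_v(A_i)=g(v).$$
The event $A$ is increasing and nontrivial, so $\P_v(A)$ tends to $0$ as $v\to-\infty$ and to $1$ as $v\to\infty$. This gives the two integrals.

For $v>0$ and $0<b_i<1$ we have $\tanh b_iv>b_i\tanh v$. Hence
$$(\log r)'(v)=\sum_ib_i(b_i\tanh v-\tanh b_iv)$$
is negative unless all $b_i$ equal $1$, and $r\le r(0)=1$. Integrating $b_i^2\tanh^2(b_iv)\ge b_i^4\tanh^2v$ twice gives $\chi(b_iv)\ge b_i^4\chi(v)$. Therefore
$$\log r(v)=\sum_i\big(\chi(b_iv)-b_i^2\chi(v)\big)\ge-D\chi(v).\eqno\square$$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem2}}:
Since $D\le t$, we may assume that $\Eh\ell<4/15$. It suffices to prove $D\le\frac{15}4t\lambda$ for every $\lambda$ with $\Eh\ell<\lambda<4/15$. Put $\delta(u)=\min(u,1-u)$. We first establish two constraints on the weights:
\begin{align}
\sum_{j:\,b_j\ge\lambda}b_j\big(\delta(b_j)-\lambda\big)&\le0,\label{I}\\
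(1-\lambda)\sum_jb_j\tanh(b_j/\lambda)&\le2t.\label{II}
\end{align}

\emph{Proof of (\ref{I}).} Let $\ell_i=X_i-x+1$, so that $\ell_i\ge1-b_i\ge\delta(b_i)$ on $A_i$. Put $T_{ij}=\E[\ell_i-\delta(b_j);A_i]$. Clearly $T_{ii}\ge0$. We claim that $T_{ij}+T_{ji}\ge0$ for $i\ne j$. Assume $b_i\ge b_j$, condition on all signs except $\epsilon_i$ and $\epsilon_j$, and count for how many of the four remaining choices $A$ occurs.
\begin{itemize}
\item If the count is $0$ or $4$, neither index is pivotal, and the contribution is zero.
\item If it is $1$ or $3$, both $A_i$ and $A_j$ have conditional probability $1/2$. The contribution is at least $\frac12(\delta(b_i)-\delta(b_j))+\frac12(\delta(b_j)-\delta(b_i))=0$.
\item If it is $2$, then $A$ occurs exactly when $\epsilon_i=1$. So $i$ is always pivotal and $j$ never is. The two values of $\ell_i$ are nonnegative and differ by $2b_j$. The contribution is at least $b_j-\delta(b_j)\ge0$.
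\end{itemize}
This proves the claim. Summing $b_ib_jT_{ij}$ over all $i,j$ with $b_i,b_j\ge\lambda$ and dividing by $2J$, we get
$$\sum_{j:\,b_j\ge\lambda}b_j\,\Eh[\ell-\delta(b_j);\,b\ge\lambda]\ge0.$$
On $\{b<\lambda\}$ we have $\ell>1-\lambda>\lambda$. As $\Eh\ell<\lambda$, the event $\{b\ge\lambda\}$ has positive probability and $\Eh[\ell\mid b\ge\lambda]<\lambda$. Now (\ref{I}) follows.

\emph{Proof of (\ref{II}).} Let $f(u)=e^{-(u-x)/\lambda}$ for $u\ge x$ and $f(u)=0$ for $u<x$. Put $\tau_i=\tanh(b_i/\lambda)$, so that $(1+\tau_i)e^{-2b_i/\lambda}=1-\tau_i$. Then
\begin{align*}
\E[(\epsilon_i+\tau_i)f(X)]&=\tfrac12\E\big[(1+\tau_i)f(X_i+b_i)-(1-\tau_i)f(X_i-b_i)\big]\\
&=\tfrac12(1+\tau_i)\,\E[f(X_i+b_i);A_i].
\end{align*}
Multiply by $b_i$ and sum. Since $\E[Xf(X)]\ge0$ and $\tau_i\le1$,
\begin{equation}\label{flow}
\E f(X)\sum_ib_i\tau_i\le2J\,\Eh e^{-U/\lambda}.
\end{equation}
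Next, $\ell=U+1-b$ and $\Eh\ell<\lambda$ imply
$$\Eh\big[(1-b)e^{-U/\lambda}\big]\le\Eh(1-b)\le\lambda\,\Eh(1-U/\lambda)\le\lambda\,\Eh e^{-U/\lambda}.$$
Consequently
$$(1-\lambda)J\,\Eh e^{-U/\lambda}\le J\,\Eh\big[be^{-U/\lambda}\big]=\sum_i\frac{b_i^2}2\E[f(X_i+b_i);A_i]\le t\,\E f(X).$$
As $\E f(X)>0$, this and (\ref{flow}) give (\ref{II}).

\emph{Combination.} We show that, for $0<u\le1$,
\begin{equation}\label{point}
u(1-u^2)\le2(\delta(u)-\lambda)\mathbf 1_{\{u\ge\lambda\}}+\frac43\lambda(1-\lambda)\tanh\frac u\lambda+\frac{13}{12}\lambda u.
\end{equation}
By concavity and $\tanh1>3/4$, the last two terms add up to at least $(1-\lambda)\min(u,\lambda)+\lambda u\ge\min(u,\lambda)$. So for $u\le1/2$ the right side is at least $2\max(u-\lambda,0)+\min(u,\lambda)\ge u$.

For $u\ge1/2$ put $w=1-u=\delta(u)$. Then $2w-u(1-u^2)=w^2(2+u)\ge\frac52w^2$. Since $\tanh(15/8)>0.95$ and $\tanh(15/4)>0.99$, concavity gives $\tanh(15u/4)\ge0.99-0.08w$. Using $\lambda<4/15$, we find that the right side of (\ref{point}) minus the left side, divided by $\lambda$, is at least
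$$\frac{75}8w^2+\frac{44}{45}(0.99-0.08w)+\frac{13}{12}(1-w)-2\ge9w^2-1.2w+0.05=(3w-0.2)^2+0.01.$$
This proves (\ref{point}). Take $u=b_i$, multiply by $b_i$ and sum. By (\ref{I}) and (\ref{II}),
$$D\le\frac83\lambda t+\frac{13}{12}\lambda t=\frac{15}4\lambda t.\eqno\square$$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem3}}:
The function $F(v)=v-\frac{15}4t\chi(v)$ changes sign exactly once on $(0,\infty)$, from plus to minus, say at $v_1$. For $y<2$ we therefore have $F(v)e^{yv}\ge e^{(y-2)v_1}F(v)e^{2v}$ on $(0,\infty)$. The pair $(t,2)$ satisfies the assumptions, so we may suppose that $y\ge2$. Then
\begin{equation}\label{z}
z:=\frac yt\le\frac y{\sqrt3\,(y+1)^{3/2}}\le\frac29,\qquad tz^3=\frac{y^3}{t^2}\le\frac13\Big(\frac y{y+1}\Big)^3.
\end{equation}

Let $V$ have density proportional to $e^{yv}\cosh^{-t-1}v$ on the whole line. Since $F<0$ on $(-\infty,0)$, it suffices to show that $t\,\E\chi(V)\le\frac4{15}\E V$. The normalizing constant of the density is $2^t\Gamma(\alpha)\Gamma(\beta)/\Gamma(t+1)$, with $\alpha,\beta$ as in (\ref{defB}). Differentiating its logarithm in $y$ and in $t$ gives, with $\psi=\Gamma'/\Gamma$,
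$$\E V=\frac{\psi(\alpha)-\psi(\beta)}2,\qquad\operatorname{Var}V=\frac{\partial}{\partial y}\E V,$$
$$\E\log\cosh V=\psi(t+1)-\log2-\frac{\psi(\alpha)+\psi(\beta)}2.$$
We use the duplication formula $\psi(t+1)-\log2=\frac12\psi(\frac{t+1}2)+\frac12\psi(\frac{t+2}2)$ and Gauss's integral in the form
$$\psi(u)-\psi(u')=\int_0^\infty\frac{e^{-(2u'-1)w}-e^{-(2u-1)w}}{\sinh w}\,dw.$$
Writing $d\mu=e^{-tw}dw/\sinh w$ on $(0,\infty)$, we obtain
$$\E V=\int\sinh(yw)\,d\mu,\qquad\operatorname{Var}V=\int w\cosh(yw)\,d\mu,$$
$$\E\log\cosh V=\int\Big(\cosh(yw)-\frac{1+e^{-w}}2\Big)d\mu.$$
From $\sinh(yw)\ge y\sinh w$ and $\sinh w\ge w$ we get $z\le\E V\le\artanh z$. Moreover,
$$\E\chi(V)=\frac{(\E V)^2}2+\int\Big[\frac{w-1+e^{-w}}2+\Big(\frac w2-1\Big)(\cosh(yw)-1)\Big]d\mu.$$
Since $w-1+e^{-w}\le w^2/2$ and $1/w-w/6\le1/\sinh w\le1/w$, the last integral is at most
\begin{multline*}
\int_0^\infty e^{-tw}\Big[\frac w4+\Big(\frac12-\frac1w+\frac w6\Big)(\cosh(yw)-1)\Big]dw\\
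=\frac1{4t^2}+\frac{z^2}{2t(1-z^2)}+\frac12\log(1-z^2)+\frac{z^2(3-z^2)}{6t^2(1-z^2)^2}.
\end{multline*}
By (\ref{z}), $\artanh z\le z+z^3/(3(1-z^2))\le\frac{235}{231}z$. Hence
$$\tfrac12(\artanh z)^2+\tfrac12\log(1-z^2)=\chi(\artanh z)\le\tfrac1{12}(\artanh z)^4\le0.09z^4.$$
Collecting these estimates and using (\ref{z}) again, we arrive at
$$\frac{t\,\E\chi(V)}{\E V}\le\Big[0.03\Big(\frac y{y+1}\Big)^3+\frac1{4y}\Big]+\Big[\frac z{2(1-z^2)}+\frac z{2t(1-z^2)^2}\Big].$$
The first bracket has derivative $0.09y^2(y+1)^{-4}-\frac14y^{-2}<0$, and at $y=2$ it is less than $0.134$. As $z\le2/9$ and $t\ge9$, the second bracket is at most $\frac9{77}+\frac{81}{5929}<0.131$. The sum is less than $0.265<4/15$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem4}}:
We use the one-step recursions of \cite{Z,HZ}. Write $p_j(m)=\P\{S_j=m\}$. For $j\ge m\ge1$ with $j-m$ even,
\begin{equation}\label{ratio}
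p_{j-1}(m-1)=\Big(1+\frac mj\Big)p_j(m),\qquad\frac{p_{j+2}(m)}{p_j(m)}=\frac{(j+1)(j+2)}{(j+2)^2-m^2}.
\end{equation}
Conditioning on one step of the walk gives
$$\P\{|S_{j+1}|<m\}=\P\{|S_j|<m\}+p_j(m),$$
$$\P\{|S_{j-1}|<m\}=\P\{|S_j|<m\}+p_{j-1}(m-1),$$
and hence
\begin{equation}\label{step}
\P\{|S_{j-1}|<m\}-\P\{|S_{j+1}|<m\}=\frac mj\,p_j(m).
\end{equation}

Let $m\ge2$ and $s_m=p_{m^2}(m)$. Applying (\ref{step}) to the pair $(m^2-1,m-1)$ and using (\ref{ratio}), we get $Q^-_{m-1}-R_m=s_m/m$. For $j\ge m^2$, the quotient in (\ref{ratio}) lies between $1-1/(m^2+2)$ and $1$. We have $\P\{|S_{m^2+1}|<m\}=R_m+s_m$ and $\P\{|S_{(m+1)^2}|<m\}=R_{m+1}$. Summing (\ref{step}) therefore gives
$$R_{m+1}-R_m=s_m-\sum_{i=1}^m\frac{m\,p_{m^2+2i}(m)}{m^2+2i}\ge s_m\sum_{i=1}^m\frac{2i}{m(m^2+2i)}\ge\frac{m+1}{m(m+2)}\,s_m.$$
Also, by (\ref{ratio}),
$$s_{m+1}=\frac{m+1}{m+2}\,p_{m^2+2m}(m)\ge\frac{m+1}{m+2}\Big(1-\frac m{m^2+2}\Big)s_m\ge\frac23\cdot\frac{m+1}{m+2}\,s_m.$$
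Using the bound on the increments for $m$ and for $m+1$, we conclude that
$$R_{m+2}-Q^-_{m-1}\ge\Big(\frac2{3(m+3)}-\frac1{m(m+2)}\Big)s_m>0.\eqno\square$$

\begin{thebibliography}{99}
\bibitem{DK} V. Dvo\v r\'ak and O. Klein, Probability mass of Rademacher sums beyond one standard deviation, \emph{SIAM J. Discrete Math.} 36 (2022); arXiv:2104.10005.
\bibitem{DJS} D. Dzindzalieta, T. Ju\v skevi\v cius and M. \v Sileikis, Optimal probability inequalities for random walks related to problems in extremal combinatorics, \emph{SIAM J. Discrete Math.} 26 (2012); arXiv:1111.6332.
\bibitem{E} P. Erd\H os, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.
\bibitem{G} R.K. Guy, Any answers anent these analytical enigmas?, \emph{Amer. Math. Monthly} 93 (1986), 279--281.
\bibitem{HZ} H. Hendriks and M.C.A. van Zuijlen, Sharp upper bounds for the deviations from the mean of the sum of independent Rademacher random variables, arXiv:1210.1059 (2012).
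\bibitem{HP} L. Hollom and J. Portier, Tight anti-concentration of Rademacher sums, \emph{Random Structures Algorithms} 67 (2025).
\bibitem{HK} R. Holzman and D.J. Kleitman, On the product of sign vectors and unit vectors, \emph{Combinatorica} 12 (1992), 303--316.
\bibitem{KK} N. Keller and O. Klein, Proof of Tomaszewski's conjecture on randomly signed sums, \emph{Adv. Math.} 407 (2022); arXiv:2006.16834.
\bibitem{M} G.A. Margulis, Probabilistic characteristics of graphs with large connectivity, \emph{Problemy Peredachi Informatsii} 10 (1974), 101--108.
\bibitem{P} I. Pinelis, An asymptotically Gaussian bound on the Rademacher tails, \emph{Electron. J. Probab.} 17 (2012); arXiv:1007.2137.
\bibitem{R} L. Russo, On the critical percolation probabilities, \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981), 229--237.
\bibitem{Z} M.C.A. van Zuijlen, On a conjecture concerning the sum of independent Rademacher random variables, arXiv:1112.4988 (2011).
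\end{thebibliography}

\end{document}
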